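# Optimal Suspect Sets for Distributed Detection below Connectivity 2f+1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a synchronous consensus network with at most $f$ malicious nodes, each of which must broadcast the same message to all of its neighbors. Known schemes identify colluding nodes that break the update rule by using either $2f+1$ disjoint paths or a trusted verifier. We determine what deterministic algorithms can guarantee with neither. Each normal node keeps a set of suspects, which must eventually contain the violators. Over known $(f+1)$-connected directed graphs, the optimal worst-case size of this set is $\lfloor (f+2)^2/4\rfloor$ if only in-neighbors are monitored, and $f(f+1)$ if the entire network is monitored. We find both optimal values for every connectivity $\kappa>f$, and neither depends on the number of nodes. The first is also attained by two-hop communication with no delay in networks with $\kappa$ two-hop paths. The lower bounds allow any relay depth, message length and delay. For Byzantine nodes, in contrast, monitoring the entire network may require suspecting almost all nodes even at connectivity $2f$.

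## 1. Introduction

In the security of multi-agent systems, it is important to locate attackers as well as to tolerate them. What can be achieved depends on the adversary model. A *malicious* node may send arbitrary data, but all of its neighbors receive the same message, as in wireless broadcast. A *Byzantine* node may send different messages to different neighbors.

For the malicious model, Yuan and Ishii (2021) proposed two detection schemes in which the nodes relay the states of their neighbors. Their Scheme 1 works on undirected $(f+1)$-connected graphs in which adjacent nodes have $f-1$ common neighbors. It relies on *detection share*, a trusted service that verifies accusations and announces the results. Their Scheme 2 is fully distributed, but it needs $2f+1$ two-hop paths for majority voting. Both approaches were later carried over to average consensus (Yuan and Ishii, 2024).

The same threshold appears elsewhere. In linear consensus networks, $f$ malicious nodes are generically identifiable at connectivity $2f+1$, and unidentifiable attacks exist below it (Sundaram and Hadjicostis, 2011; Pasqualetti et al., 2012). Locating adversarial links by network coding requires an analogous condition (Yao et al., 2009). Consensus itself is possible at connectivity $\lfloor 3f/2\rfloor+1$ in undirected graphs of minimum degree $2f$ (Khan et al., 2019), but this does not locate the attackers.

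The objective of this paper is to measure how much detection capability remains below $2f+1$. The known impossibility results show that two sets of attackers can be confused. They do not tell us whether the confusion can spread over the whole network. We therefore ask for the smallest set of suspects that is guaranteed to contain the violators. This criterion goes back to $t/s$-diagnosability (Friedman, 1975), where a central observer reliably collects all test results. Likewise, Jafari Siavoshani et al. (2011) use collected reports to narrow a single attacker down to two nodes. In our setting, the reports themselves must pass through the attackers.

Table 1 gives the answer for deterministic synchronous algorithms on known $\kappa$-connected directed graphs. Here $\delta=\kappa-f$ and $\ell=\lfloor\kappa/\delta\rfloor$. We are not aware of earlier bounds of this kind for $f<\kappa\le 2f$.

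**Table 1.** Optimal worst-case number of suspects.

| Connectivity | In-neighbors | Entire network |
|---|---|---|
| $\kappa\le f$ | unbounded | unbounded |
| $\kappa=f+1$ | $\lfloor (f+2)^2/4\rfloor$ | $f(f+1)$ |
| $f<\kappa\le 2f$ | $\max_{2\le p\le\ell}p(f-(p-2)\delta)$ | $f\ell$ |
| $\kappa\ge 2f+1$ | $f$ | $f$ |

These values show how far the detection parts of the two schemes can be improved. The $2f+1$ two-hop paths of Scheme 2 can be reduced to $f+1$, with no additional communication, at the price of $\lfloor (f+2)^2/4\rfloor$ suspects. No algorithm pays less in the worst case. The same price is unavoidable on some graphs satisfying the conditions of Scheme 1 once detection share is removed.

The main step concerns the number of ways in which a node can explain its observations. A single value sent over $\kappa$ disjoint paths has at most $\ell$ plausible candidates, since each needs the support of $\delta$ paths. Different values travel over different paths, so one might expect the ambiguities to multiply. We show that all values at all times have at most $\ell$ plausible *joint* assignments. The reason is that these assignments are joint eigenvalues of a family of matrices.

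Several of our tools have earlier origins. The relaying is linear network coding (Koetter and Médard, 2003), where errors are known to lie in a subspace determined by their locations (Jaggi et al., 2008; Yao et al., 2009). The lower bounds use the indistinguishability method of Fischer et al. (1986). The counting in Theorem 6 is a subspace analogue of an argument on minimal set families, which produces the same number $\lfloor (f+2)^2/4\rfloor$ for parent-identifying codes (Barg et al., 2001).

Section 2 formulates the problem, and Section 3 develops the detection framework. Sections 4 and 5 treat in-neighbors and the entire network, respectively. Examples and conclusions follow in Sections 6 and 7.

## 2. Preliminaries and Problem Setting

### 2.1 Graph Notions

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n$ nodes. The set of in-neighbors of node $i$ is $\mathcal N_i$, and $\mathcal N_i^+=\mathcal N_i\cup\{i\}$. An undirected edge stands for two opposite directed edges.

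The graph is *$\kappa$-connected* if $n>\kappa$ and it remains strongly connected whenever fewer than $\kappa$ nodes are deleted. By Menger's theorem, there are then $\kappa$ internally disjoint paths from $w$ to $i$ for every $w\notin\mathcal N_i^+$.

A *two-hop in-neighbor* of $i$ is a node $w\notin\mathcal N_i^+$ such that $w\in\mathcal N_v$ for some $v\in\mathcal N_i$. We say that $\mathcal G$ *has $\kappa$ two-hop paths* if there are at least $\kappa$ such nodes $v$ for every such pair $(w,i)$. The case $\kappa=2f+1$ is the detection condition of Scheme 2.

### 2.2 Update Rule and Threat Model

At each time $k\ge0$, node $j$ broadcasts a *record* $(x_j[k],\mathcal B_j[k])$ along with any additional data. Here $x_j[k]$ is its state, and $\mathcal B_j[k]\subseteq\mathcal N_j$ lists the in-neighbors left out of its update. We normalize the safety interval to $[0,1]$. The rule to be followed is

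$$
x_j[0]\in[0,1],\qquad 
x_j[k]=\frac{1}{|\mathcal N_j^+\setminus\mathcal B_j[k]|}\sum_{h\in\mathcal N_j^+\setminus\mathcal B_j[k]}x_h[k-1]\quad(k\ge1).
\tag{1}
$$

Node $j$ *violates the rule* if one of its records is missing or ill-formed, or if (1) fails for the values actually broadcast. The state in a missing or ill-formed record is read as zero, as are other missing numerical data.

**Assumption 1.** Communication is synchronous and exact, and receivers know the sender of each message. The nodes know $\mathcal G$ and an integer $f\ge1$. An unknown set $\mathcal A$ of at most $f$ nodes is malicious. These nodes may collude and send arbitrary messages, but each message reaches all out-neighbors of its sender identically. The other nodes are normal and follow (1) and the given algorithm.

### 2.3 Suspect Sets

A *detection algorithm* is deterministic. It specifies the additional data that node $i$ sends, a suspect set $\mathcal A_i[k]$ computed after the messages of time $k$ arrive, and the set $\mathcal B_i[k+1]\subseteq\mathcal A_i[k]\cap\mathcal N_i$. Thus, only suspects may be left out of an update. We set $\mathcal B_i[0]=\emptyset$. A suspect may later be cleared.

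**Definition 2.** An algorithm is *globally complete* if, in every execution and for every normal node $i$, each violator belongs to $\mathcal A_i[k]$ for all sufficiently large $k$. It is *locally complete* if this holds for the violators in $\mathcal N_i$. Its *size* is the maximum of $|\mathcal A_i[k]|$ over all executions, normal nodes and times.

Unless stated otherwise, $\kappa>f$. We write

$$
\delta=\kappa-f,\qquad 
\ell=\Big\lfloor\frac{\kappa}{\delta}\Big\rfloor=1+\Big\lfloor\frac f\delta\Big\rfloor,\qquad
\sigma=\begin{cases}\displaystyle\max_{2\le p\le\ell}p\big(f-(p-2)\delta\big),&\ell\ge2,\\ f,&\ell=1,\end{cases}
$$

where $p$ ranges over the integers. For $\kappa=f+1$, we have $\sigma=\lfloor (f+2)^2/4\rfloor$.

## 3. Detection Framework

### 3.1 Information Sets and Relaying

We use two modes of communication. In both, every node $v$ broadcasts at each time $k\ge1$ an *information set* listing $x_h[k-1]$ for all $h\in\mathcal N_v$, as in Yuan and Ishii (2021).

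Fix a normal node $i$. The scalars that it needs but cannot hear directly are called *items*. They are grouped into stages $k=0,1,\dots$. The true value of item $\alpha$ is denoted by $\xi^*_\alpha$. For each item, node $i$ obtains an observed matrix $Y_\alpha$ and a known matrix $H_\alpha$. It also associates a subspace $W_v$ with each node $v$.

*Two-hop mode.* Suppose that $\mathcal G$ has $\kappa$ two-hop paths. Nothing further is transmitted. Stage 0 is empty, and the items of stage $k\ge1$ are the states $x_w[k-1]$ of the two-hop in-neighbors $w$ of $i$.

For such an item, $Y_\alpha$ and $H_\alpha$ are diagonal matrices indexed by $\mathcal N_i$. If $w\in\mathcal N_v$, their entries at $v$ are the value listed by $v$ and $1$, respectively. All other entries are zero. Let $W_v$ be the $v$th coordinate axis for $v\in\mathcal N_i$, and $\{0\}$ otherwise. Set $\tau=1$ and $\rho=0$.

*Relay mode.* Suppose that $\mathcal G$ is $\kappa$-connected, and set $\rho=\kappa n$ and $\tau=\ell^2\rho+1$. Represent each record by two scalars: its state, and an integer that encodes either the set $\mathcal B$ or the fact that the record is missing or ill-formed. The items of stage $k$ are these scalars for the time-$k$ records of all nodes outside $\mathcal N_i^+$.

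Each scalar $x$ in the time-$k$ record of any node $w$ is relayed separately. At time $k+t$, where $1\le t\le\tau$, every normal node $v$ broadcasts the row vector

$$
z_v[t]=\sum_{h\in\mathcal N_v}c_{vh}z_h[t-1]+\mathbf 1_{\{w\in\mathcal N_v\}}\,x\,\varepsilon_{v,t},\qquad z_v[0]=0.
\tag{2}
$$

Here the $\varepsilon_{v,t}$ are the unit row vectors of $\mathbb R^{n\tau}$, and the $c_{vh}$ are fixed public weights. Suspects are not left out of (2).

Stack the vectors actually broadcast into a matrix $Z$ with rows indexed by $(v,t)$. Then

$$
Z=CZ+x\Delta_w+D.
\tag{3}
$$

The nilpotent matrix $C$ has the entry $c_{vh}$ at position $((v,t),(h,t-1))$. The diagonal 0–1 matrix $\Delta_w$ selects the pairs $(v,t)$ with $w\in\mathcal N_v$. The matrix $D$ collects the deviations from (2).

Let $\Gamma$ consist of the rows $(v,t)$ of $(I-C)^{-1}$ with $v\in\mathcal N_i$, and let $Y_\alpha$ consist of the same rows of $Z$. Put $H_\alpha=\Gamma\Delta_w$. For each $v\in\mathcal V$, let $W_v$ be the span of the $\tau$ columns $(v,t)$ of $\Gamma$.

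In both modes, define

$$
M=\kappa\tau-\rho,\qquad \eta=M-f\tau=\delta\tau-\rho .
$$

Since $(\ell+1)\delta\ge\kappa+1$, our choices give

$$
\ell^2\rho<\tau,\qquad \eta>0,\qquad (\ell+1)\eta-M\ge\tau-\ell\rho>0.
\tag{4}
$$

The next lemma lists the properties that we need, where $\operatorname{Im}$ denotes the column space. It is proved in Appendix A.

**Lemma 3.** *In the two-hop mode, and for almost all weights in the relay mode, the following hold at every normal node $i$.*

*(i) We have $\dim W_v\le\tau$ for all $v$. The spaces $W_v$ with $v\in\mathcal N_i$ are linearly independent and have dimension $\tau$.*

*(ii) We have $\operatorname{rank}H_\alpha\ge M$ for every item $\alpha$.*

*(iii) We have $\operatorname{Im}(Y_\alpha-\xi^*_\alpha H_\alpha)\subseteq\sum_{v\in\mathcal A}W_v$ for every item $\alpha$.*

We fix such weights from now on.

### 3.2 Detection Algorithm Design

A *hypothesis* $\xi$ of length $k$ assigns a value $\xi_\alpha$ to every item of stages $0,\dots,k$. Node $i$ combines these values with the records that it has sent or heard directly. The *blame set* $F(\xi)$ consists of the following nodes:

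- Those that violate the rule by time $k$ according to these data. In the two-hop mode, only in-neighbors are checked. In the relay mode, all nodes are checked, and an invalid code counts as an ill-formed record.
- The in-neighbors whose information sets up to time $k$ list a state that differs from these data.

**Definition 4.** The *error space* of $\xi$ is

$$
E(\xi)=\sum_\alpha\operatorname{Im}(Y_\alpha-\xi_\alpha H_\alpha)+\sum_{v\in F(\xi)}W_v,
$$

where $\alpha$ ranges over the items assigned by $\xi$. The hypothesis is *admissible* if $|F(\xi)|\le f$ and $\dim E(\xi)\le f\tau$.

Both $F(\xi)$ and $E(\xi)$ can only grow when $\xi$ is extended. The true hypothesis $\xi^*$ of any length blames only malicious nodes. Hence, Lemma 3 gives

$$
E(\xi^*)\subseteq\sum_{v\in\mathcal A}W_v,\qquad \dim E(\xi^*)\le|\mathcal A|\tau,
\tag{5}
$$

and $\xi^*$ is admissible.

Two hypotheses *conflict* if they differ on an item that both assign. If they do not conflict, one extends the other. The following lemma is the key to both upper bounds.

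**Lemma 5.** *Pairwise conflicting hypotheses $\xi^1,\dots,\xi^p$, of possibly different lengths, satisfy*

$$
\sum_{a=1}^p\big(M-\dim E(\xi^a)\big)\le M.
\tag{6}
$$

*In particular, if they are all admissible, then $p\le\ell$.*

**Proof:** We may assume $p\ge2$. Only finitely many items are involved. By Lemma 3(ii), a generic matrix $\Pi$ with $M$ rows makes every $\Pi H_\alpha$ have full row rank. Choose $K_\alpha$ with $\Pi H_\alpha K_\alpha=I_M$, and put $Q_\alpha=\Pi Y_\alpha K_\alpha$.

Let $S_a$ be the space of row vectors $y\in\mathbb R^M$ with $y\,\Pi E(\xi^a)=\{0\}$. Then $\dim S_a\ge M-\dim E(\xi^a)$. If $y\in S_a$ and $\xi^a$ assigns $\alpha$, we have $y\Pi(Y_\alpha-\xi^a_\alpha H_\alpha)=0$. Multiplying by $K_\alpha$ gives

$$
yQ_\alpha=\xi^a_\alpha\,y .
$$

We show by induction on the number of hypotheses that the spaces $S_a$ are linearly independent. A shortest hypothesis conflicts with another one on some item $\alpha$, and all of the hypotheses assign this item. Group them by the value that they give to $\alpha$. There are at least two groups, so the spaces within each group are independent by induction. Different groups lie in left eigenspaces of $Q_\alpha$ for different eigenvalues. Thus, all the spaces are independent, and (6) follows.

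For admissible hypotheses, (6) gives $p\eta\le M$, and hence $p\le\ell$ by (4). ∎

The admissible hypotheses can be found without enumerating sets of $f$ nodes. Node $i$ extends its hypotheses by one item at a time, trying the real eigenvalues of $Q_\alpha$. It discards an extension when the error space has dimension above $f\tau$, and it checks the blame sets at the end of each stage. The proof above also applies to these partial assignments, so at most $\ell$ of them survive each step.

## 4. Detection of In-neighbors

### 4.1 Detection Scheme A

**Scheme A.** Once the data of stage $k$ have arrived, node $i$ suspects exactly those in-neighbors that are blamed by some admissible hypothesis of length $k$.

These data arrive at time $k$ in the two-hop mode and at time $k+\tau$ in the relay mode. The suspect set is empty until stage 0 is complete. The two-hop mode uses the topology only up to two hops.

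### 4.2 Necessary Number of Suspects

**Theorem 6.** *Suppose that Assumption 1 holds and $\kappa>f$.*

*(a) There is an undirected $\kappa$-connected graph, in which adjacent nodes have at least $f$ common neighbors, on which every locally complete algorithm has size at least $\sigma$. There is also a directed graph with $\kappa$ two-hop paths on which this lower bound holds.*

*(b) Scheme A is locally complete and has size at most $\sigma$ on every graph with $\kappa$ two-hop paths (in the two-hop mode) and on every $\kappa$-connected graph (in the relay mode).*

**Proof:** *(a) Necessity:* If $\ell=1$, take a complete graph on $\kappa+1$ nodes, $f$ of which stay silent. Otherwise, fix $2\le p\le\ell$ and set

$$
q=f-(p-1)\delta\ge0,\qquad r=p(\delta+q)=p\big(f-(p-2)\delta\big).
$$

We construct a graph that requires size $r$.

For $a=1,\dots,p$, take disjoint sets $J_a$, $P_a$, $R_a$ of sizes $\delta$, $q$, $r$, respectively. Add one further node $i$, and let

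$$
J=\bigcup_aJ_a,\qquad K=\{i\}\cup J\cup\bigcup_aP_a .
$$

The graph is the union of the cliques on $K$ and on $R_a\cup J\cup P_a$ for $a=1,\dots,p$. Since $|J\cup P_a|=\kappa$, it is $\kappa$-connected. Every edge lies in a clique of at least $\kappa+1$ nodes, so its ends have at least $\kappa-1\ge f$ common neighbors.

For the directed example, delete all edges leading from $K$ into the sets $R_a$. Every two-hop pair then leads from some $R_a$ to a node of $K$, and it has $\kappa$ paths through $J\cup P_a$. The argument below applies to both graphs.

Suppose that a locally complete algorithm has size less than $r$. Form an auxiliary system with one copy of $K$, whose initial states are $0$. Add two copies $R_a^0$ and $R_a^1$ of each $R_a$, whose initial states are $0$ and $\theta_a=(r+1)^{-a}$, respectively. Each copy of a node runs the algorithm of the original and hears one copy of each of its in-neighbors:

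- In-neighbors in $K$ are heard through their only copy.
- Nodes in the same copy of $R_a$ hear each other.
- Nodes of $P_a$ hear $R_a^0$.
- Nodes of $J_a$ hear $R_a^1$, and they hear $R_b^0$ for $b\ne a$.

Define execution $a$ on the original graph by letting each node broadcast the messages of its copy, using $R_a^1$ for $R_a$ and $R_b^0$ for every other $R_b$. Each node outside

$$
\mathcal D_a=P_a\cup(J\setminus J_a)
$$

receives exactly what its copy receives, and so it follows the algorithm. Since $|\mathcal D_a|=f$, this is a valid execution with malicious set $\mathcal D_a$. Node $i$ is normal and has the same observations in all $p$ executions.

Every $v\in K\setminus\{i\}$ is normal in at least one of these executions, so $|\mathcal B_v[1]|<r$. Hence, from each $R_a$ adjacent to it, $v$ retains some number $r_a\in\{1,\dots,r\}$ of nodes in its first update. Let $m=|\mathcal N_v^+\setminus\mathcal B_v[1]|$.

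If $v\in P_a$, it broadcasts $x_v[1]=0$. In execution $a$, however, (1) requires $r_a\theta_a/m>0$.

If $v\in J_b$, it broadcasts $x_v[1]=r_b\theta_b/m$. In execution $a\ne b$, (1) requires $r_a\theta_a/m$. These values differ because $\theta_a$ and $\theta_b$ differ by a factor of at least $r+1$.

Thus, each of the $r$ in-neighbors of $i$ is a violator in some execution. Since $\mathcal A_i[k]$ is the same in all the executions, it eventually contains all of them. This is a contradiction. Maximizing over $p$ proves (a).

*(b) Sufficiency:* Local completeness follows from the admissibility of the true hypothesis. Let $U$ be the suspect set at some stage. Choose a minimal family $\xi^1,\dots,\xi^p$ of admissible hypotheses of that length whose blame sets cover $U$. If $p\le1$, then $|U|\le f\le\sigma$. By Lemma 5, we may therefore assume $2\le p\le\ell$. Write $E_a=E(\xi^a)$.

Fix $a$. By minimality, some in-neighbor $v$ is blamed by $\xi^a$ and by no other member of the family. The states listed by $v$ therefore agree with every $\xi^b$, $b\ne a$, and its records satisfy the rule with these listed states. If they also agreed with $\xi^a$, then $\xi^a$ would not blame $v$. Directly observed states are the same under all hypotheses. Hence, there are an item $\alpha$ and a value $\beta$ such that

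$$
\xi^b_\alpha=\beta\quad\text{for all } b\ne a,\qquad \xi^a_\alpha\ne\beta .
$$

Put $X_a=Y_\alpha-\beta H_\alpha$. Then $\operatorname{Im}X_a\subseteq E_b$ for all $b\neq a$. Moreover,

$$
(\xi^a_\alpha-\beta)H_\alpha=X_a-(Y_\alpha-\xi^a_\alpha H_\alpha),
$$

so $\dim(\operatorname{Im}X_a+E_a)\ge M$. As $\dim E_a\le f\tau$, there is a subspace $L_a\subseteq\operatorname{Im}X_a$ of dimension $\eta$ with $L_a\cap E_a=\{0\}$.

For every $a$, we have $\sum_{b\ne a}L_b\subseteq E_a$. The spaces $L_1,\dots,L_p$ are therefore independent. Their sum $L$ has dimension $p\eta$, and $\dim(E_a\cap L)\ge(p-1)\eta$. Counting dimensions modulo $L$ and using Lemma 3(i), we obtain

$$
\begin{aligned}
\tau|U|\le\dim\sum_aE_a&\le p\eta+p\big(f\tau-(p-1)\eta\big)\\
&=\tau p\big(f-(p-2)\delta\big)+p(p-2)\rho .
\end{aligned}
$$

The last term is less than $\tau$ by (4). Since $|U|$ is an integer, $|U|\le\sigma$. ∎

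**Remark 7.** The construction in (a) also works with $\delta=0$ and any $p\ge2$. It gives $f$-connected graphs that require size $pf$. Thus, no bound in terms of $f$ alone exists for $\kappa\le f$.

**Remark 8.** In the two-hop mode, only malicious in-neighbors contribute to the blame set and error space of the true hypothesis. For this mode, part (b) therefore holds also in the $f$-local model, where each normal node has at most $f$ malicious in-neighbors.

## 5. Detection over the Entire Network

### 5.1 Detection Scheme B

The second scheme monitors all nodes and never clears a suspect.

**Scheme B.** The nodes use the relay mode. The suspect set is empty before time $\tau$. At time $k+\tau$, node $i$ suspects every node blamed by some admissible hypothesis of length at most $k$.

The attackers might try to frame one group of nodes, abandon that explanation, and then frame another group. Lemma 5 limits the total effect of such attacks, because it covers hypotheses of different lengths.

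### 5.2 Necessary Number of Suspects

The next theorem shows that, in the worst case, every $\kappa-f$ attackers can frame exactly $f$ normal nodes.

**Theorem 9.** *Suppose that Assumption 1 holds, $\kappa>f$, and $0\le g\le f$.*

*(a) There is a $\kappa$-connected directed graph with the following property. Every globally complete algorithm of size at most $f\ell$ has an execution with $g$ malicious nodes in which some normal node eventually suspects all of them and at least $f\lfloor g/\delta\rfloor$ normal nodes. On the graph for $g=f$, every globally complete algorithm therefore has size at least $f\ell$.*

*(b) On every $\kappa$-connected graph, Scheme B is globally complete. In an execution with $g$ malicious nodes, each normal node suspects at most $f\lfloor g/\delta\rfloor$ normal nodes over all time. In particular, the size is at most $f\ell$.*

**Proof:** *(a) Necessity:* Let $p=1+\lfloor g/\delta\rfloor$. If $p=1$, take a complete graph on $\kappa+1$ nodes, $g$ of which stay silent. Assume now that $p\ge2$.

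Take $\kappa$ disjoint directed paths, and give each of them a *type*. There are $\delta$ paths of each type $2,\dots,p$, and the remaining $\kappa-(p-1)\delta$ paths have type 1. A path of type $a$ consists of $p-1$ nodes, one of each *color* in $\{1,\dots,p\}\setminus\{a\}$. Thus, each color $b\ge2$ occurs $\kappa-\delta=f$ times, and color 1 occurs $(p-1)\delta\le g$ times.

Add sets $K$ and $T$ of $\kappa$ nodes each. For every path node $v$, add a set $R_v$ of $f\ell+1$ nodes. Besides the path edges, include all edges

- from $K$ to all other nodes, including those in $K$;
- to $T$ from all other nodes, including those in $T$;
- from $T$ to the first node of each path;
- from the last node of each path to $K$;
- from $R_v$ to $v$, for each path node $v$.

After fewer than $\kappa$ nodes are deleted, there remain a node of $T$, a whole path and a node of $K$. Through these, every remaining node reaches every other. So the graph is $\kappa$-connected.

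We define executions $1,\dots,p$ together by induction on time. In execution $b$, the nodes of $R_v$ start at $1$ if $v$ has color $b$, and all other nodes start at $0$. The nodes of color $b$ are malicious. Such a node on a path of type $a$ broadcasts whatever it broadcasts in execution $a$, where it is normal. In execution 1, a further $g-(p-1)\delta$ nodes of $T$ are malicious and stay silent. The definition is not circular, since the message of a normal node depends only on its initial state and on earlier messages.

We claim that the following hold at every time.

1. Each node of $K$ sends the same message in all executions.
2. If $v$ has color $b$, each node of $R_v$ sends the same message in all executions other than $b$.
3. On a path of type $a$, the node of color $b$ and every node after it send the same message in executions $a$ and $b$.

Assume that the claims hold at all earlier times. The nodes of $K$ start at $0$ and hear only $K$ and the last nodes of the paths, so claims 1 and 3 give claim 1. The nodes of $R_v$ hear only $K$, and they start at $0$ in the executions concerned, which gives claim 2. Claim 3 holds for the node of color $b$ by definition. A later node $v$ on its path is normal in both executions and starts at $0$. It hears only $K$, $R_v$ and its predecessor, whose earlier messages agree in the two executions. This completes the induction.

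It follows that a fixed node $i\in K$ has the same observations in all executions.

Now consider a node $v$ of color $b$ on a path of type $a$. In execution $a$, all initial states that it reads are zero. Hence, $x_v[1]=0$. Also, $|\mathcal B_v[1]|\le f\ell<|R_v|$. Node $v$ sends the same record in execution $b$, where the nodes of $R_v$ start at $1$ and the average in (1) is positive. So it is a violator in execution $b$. The silent nodes are violators in execution 1.

Consequently, node $i$ eventually suspects all path nodes and all silent nodes. In execution 1, these are $g$ malicious nodes and $(p-1)f$ normal nodes. For $g=f$, their total number is $f\ell$.

*(b) Sufficiency:* The true hypothesis ensures that a node violating the rule at time $k$ is suspected from time $k+\tau$ on.

Among the admissible hypotheses of length at most $k$, consider those that have no proper extension in this collection. They conflict pairwise, and their blame sets cover $\mathcal A_i[k+\tau]$. One of them is the true hypothesis of length $k$. Let $u$ be the number of the others, so that $u<\ell$ by Lemma 5. From (5) and (6),

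$$
(M-g\tau)+u\eta\le M .
$$

By (4), this gives $u\delta\le g+u\rho/\tau<g+1$, and hence $u\le\lfloor g/\delta\rfloor$. The true hypothesis blames no normal node, and each of the others blames at most $f$ nodes. ∎

### 5.3 Discussion

Scheme B makes no false accusation when fewer than $\kappa-f$ nodes are actually malicious. This covers all attack-free executions and, for $\kappa\ge2f+1$, all executions.

The broadcast property is essential for Theorem 9. In the Byzantine model, we count it as a violation to send different states to different neighbors. The following is proved in Appendix B.

**Proposition 10.** *Suppose that up to $f$ nodes are Byzantine. For every $p\ge3$, there is an undirected $2f$-connected graph with $n=(p+1)f$ nodes on which every globally complete algorithm has size at least $n-f$.*

On the same graph, $2f$ suspects suffice against malicious nodes.

Our results are worst-case statements over classes of graphs, and a particular graph may allow fewer suspects. They concern detection only, and we do not claim that removing the suspects yields resilient consensus. Also, unlike Scheme 2, our schemes do not check whether the exclusions announced by a node are justified. Finally, the message length and delay of the relay mode are polynomial in $n$ but large.

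## 6. Numerical Examples

Table 2 evaluates the bounds for $f=10$. The quadratic cost arises only near the minimum connectivity. Already at $\kappa=14$, a node needs to suspect only $2f$ in-neighbors.

**Table 2.** Optimal sizes for $f=10$.

| $\kappa$ | 11 | 12 | 13 | 14–15 | 16–20 | $\ge21$ |
|---|---|---|---|---|---|---|
| In-neighbors | 36 | 24 | 21 | 20 | 20 | 10 |
| Entire network | 110 | 60 | 40 | 30 | 20 | 10 |

Next, take the directed graph of Theorem 6(a) with $f=3$, $\kappa=4$ and $p=3$. Node $i$ has six in-neighbors and 18 two-hop in-neighbors. For each node of $R_a$, three in-neighbors report the initial state $0$ and one reports $\theta_a$. Either value is plausible on its own, which leaves $2^{18}$ combinations.

Only $\ell=4$ of these combinations are admissible. One is the all-zero assignment, which blames $J$. The other three give the value $\theta_a$ to exactly one set $R_a$ and blame $\mathcal D_a$. Majority voting selects the all-zero assignment and misses the violator in $P_a$ in execution $a$. Scheme A returns all six in-neighbors, which is optimal.

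## 7. Conclusions

We have determined the worst-case number of suspects that deterministic synchronous algorithms need against $f$ malicious nodes, at every connectivity of a known directed network. Connectivity $f+1$ already confines the violators to a set whose size depends only on $f$.

Two variants remain undetermined: monitoring an entire *undirected* network, and monitoring in-neighbors without ever clearing a suspect. Over $\kappa$-connected graphs, Theorems 6 and 9 place both optimal sizes between $\sigma$ and $f\ell$. Reducing the cost of the relay mode is another direction for future work.

## Appendix A. Proof of Lemma 3

In the two-hop mode, (i) and (ii) follow from the definitions. Part (iii) holds because normal nodes list the true values.

Consider the relay mode. Clearly, $\dim W_v\le\tau$. The columns $(v,t)$ of $\Gamma$ with $v\in\mathcal N_i$ form a square matrix. When its rows and columns are ordered by time, it is triangular with unit diagonal. This proves (i).

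All out-neighbors of $w$ read the same scalar $x=\xi^*_\alpha$, and all out-neighbors of any node $h$ read the same vector $z_h[t]$. Hence, the rows of $D$ in (3) that belong to normal nodes vanish. Solving (3) gives $Y_\alpha=\xi^*_\alpha H_\alpha+\Gamma D$, which proves (iii).

For (ii), take $\kappa$ internally disjoint paths from $w$ to $i$ and remove their endpoints. We obtain disjoint paths, the $j$th of which leads from an out-neighbor $u_j$ of $w$ to a node $v_j\in\mathcal N_i$ in $\lambda_j<n$ steps. Consider the submatrix of $\Gamma\Delta_w$ with columns $(u_j,t)$ and rows $(v_j,t+\lambda_j)$, where $1\le j\le\kappa$ and $1\le t\le\tau-n$. It has order $\kappa(\tau-n)=M$.

If the weights are $1$ on these paths and $0$ elsewhere, this submatrix is the identity. Its determinant is therefore a nonzero polynomial in the weights. There are finitely many pairs $(w,i)$, so almost all weights make all these determinants nonzero. ∎

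## Appendix B. Proof of Proposition 10

Arrange cliques $C_0,\dots,C_p$ of size $f$ in a ring, with $C_{p+1}=C_0$, and join consecutive cliques completely. Deleting fewer than $2f$ nodes empties at most one clique, so the graph is $2f$-connected.

Form an auxiliary system with one copy of $C_0$, starting at $0$. Every other node has a 0-copy and a 1-copy, starting at $0$ and $1$, respectively. All copies run the given algorithm. A $b$-copy hears the $b$-copies of its neighbors outside $C_0$ and the only copies of its neighbors in $C_0$. The nodes of $C_0$ hear each other, the 0-copies of $C_1$ and the 1-copies of $C_p$.

In execution $a$, where $1\le a\le p$, the cliques $C_1,\dots,C_{a-1}$ act as their 0-copies, and $C_{a+1},\dots,C_p$ act as their 1-copies. The nodes of $C_a$ are Byzantine. They send the messages of their 0-copies to $C_{a-1}$ and those of their 1-copies to $C_{a+1}$.

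Every node outside $C_a$ receives what its copy receives, so the execution is valid. Every node of $C_a$ sends two different initial states and is thus a violator. A node of $C_0$ has the same observations in all $p$ executions. It must therefore eventually suspect all $pf=n-f$ nodes outside $C_0$. ∎
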